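# Capacity of Discrete-Time Non-Coherent Rayleigh Fading Channels with Memory at Low SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the non-coherent capacity $C(a)$ of single-antenna Rayleigh fading channels with memory, under an average power constraint only, as the signal-to-noise ratio (SNR) $a$ tends to zero. For every stationary flat fading process that has a spectral density, we prove that $a-C(a)\sim a(\ln\ln\frac1a)^2/\ln\frac1a$, whatever the Doppler spectrum. If the density is Hölder continuous in the mean, as in the Gauss–Markov and Clarke models, then $C(a)$ agrees with the memoryless on-off formula of Rezki, Haccoun and Gagnon to all orders in $1/\ln\frac1a$. For a band-limited, square-integrable spectral shape and a coherence time at most polylogarithmic in $1/a$, we find the order of the penalty. Memory starts to matter when the coherence time is of order $\ln\frac1a$. Finally, for finitely many independent paths with bounded, log-integrable spectra, we determine the leading constant of the penalty, which can exceed one.**

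## I. INTRODUCTION

At low SNR $a$, a Rayleigh fading channel has capacity $a+o(a)$ even when neither end has channel state information [1]–[3]. The cost of not knowing the channel therefore lies in the sub-linear term $\Delta(a)=a-C(a)$. This term determines how much bandwidth is needed to approach the energy limit of $-1.59$ dB per bit.

For the memoryless channel, the optimal input is discrete [4], and $\Delta(a)$ is of order $a/\ln\frac1a$ up to powers of $\ln\ln\frac1a$ [5], [6]. Rezki, Haccoun and Gagnon [7] optimized on-off signaling and obtained a much more precise formula.

Physical fading has memory, and in other regimes the spectrum matters greatly. It governs the capacity at high SNR [8], [9], and it enters the leading low-SNR term under a peak constraint [10]–[12]. Without a peak constraint, [5] and [6] found the exponent of $\Delta(a)$ when the coherence time grows as a power of $1/a$, and [13] treated finite payloads over block fading with unlimited bandwidth. We know of no earlier determination of the sub-linear term for a fixed stationary process with memory.

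In this paper, we show that the formula of [7] extends far beyond the memoryless channel. Our contributions are:

1) The leading term of $\Delta(a)$ for every flat Rayleigh channel with a spectral density, and its expansion to all logarithmic orders under a mild Hölder condition. Neither depends on the spectrum.
2) A lower bound on the gain from memory. It shows that our error term cannot in general be reduced to $a^{1+\epsilon}$.
3) The order of $\Delta(a)$ for slow fading with a band-limited, square-integrable spectrum and polylogarithmic coherence time.
4) The leading term of $\Delta(a)$ for finitely many independent paths with bounded, log-integrable spectra.

The converses use the duality method (see [8]) and rest on a dichotomy. If the received energy is spread over many weak modes, the receiver pays for each unknown gain. If it is concentrated on a strong mode, the output is too easily distinguished from noise.

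Section II gives the model and Section III gives bounds on the mutual information. The capacity results are proved in Section IV and discussed in Section V. Section VI concludes.

## II. CHANNEL MODEL

We consider
$$y_i=h_ix_i+z_i,\qquad i\in\mathbb Z^d. \tag{1}$$
The case $d=1$ is flat fading in time, and $d=2$ is the time-frequency model of [12]. The input, fading and noise are independent, and the $z_i$ are i.i.d. $\mathcal{CN}(0,1)$. The fading is stationary, circular Gaussian and of unit variance. It has a spectral density $S$ on the torus $[-\frac12,\frac12]^d$:
$$r(i)=E[h_i\bar h_0]=\int e_i(\xi)S(\xi)\,d\xi,\qquad e_i(\xi)=e^{2\pi\sqrt{-1}\,i\cdot\xi}.$$
Both ends know $S$, and neither knows $h$. For a finite set $\Lambda\subset\mathbb Z^d$, let
$$C_\Lambda(a)=\frac1{|\Lambda|}\sup_{E\|x_\Lambda\|^2\le a|\Lambda|}I(x_\Lambda;y_\Lambda),\qquad \Delta_\Lambda(a)=a-C_\Lambda(a). \tag{2}$$
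For $d=1$, put $C(a)=\limsup_nC_{\{1,\dots,n\}}(a)$ and $\Delta(a)=a-C(a)$. All our bounds also hold with the lower limit. The coherent capacity is $a-O(a^2)$, so $\Delta$ is the non-coherence penalty up to $O(a^2)$.

Throughout, $L=\ln\frac1a$, $\ell=\ln L$, and $a$ is sufficiently small. The formula of [7, eq. (12)] for the memoryless capacity is $a-\Delta_0(a)$, where
$$\Delta_0(a)=a\min_{t\ge2}\delta(t),\qquad \delta(t)=\frac{\ln(1+t)}t+\Big(\frac a{t+t^2}\Big)^{1/t}\frac{\pi}{(1+t)\sin(\pi/t)}. \tag{3}$$

Let $S^{[n]}$ be the Fejér mean of $S$, which is the density with correlations $r(i)\prod_k(1-|i_k|/n)^+$. Put $\omega(n)=\|S-S^{[n]}\|_1$. By Fejér's theorem, $\omega(n)\to0$. We call $S$ *Hölder in the mean* if, for some $\alpha\in(0,1)$,
$$\int|S(\xi+\eta)-S(\xi)|\,d\xi=O(|\eta|^\alpha). \tag{4}$$
Integrating (4) against the Fejér kernel gives $\omega(n)=O(n^{-\alpha})$. Gauss–Markov, rectangular and Clarke spectra satisfy (4).

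## III. THE CHANNEL MUTUAL INFORMATION

Given $x$, the output is $\mathcal{CN}(0,I+K)$, where $K=K_x$ and $\operatorname{tr}K=\|x\|^2$. We write $K_w$ for the principal submatrix on $w$ and $\|K\|$ for the largest eigenvalue. Let $P_0$ and $E_0$ refer to noise alone. Then
$$I(x;y)=E\big[\operatorname{tr}K-\ln\det(I+K)\big]-D(P_y\|P_0). \tag{5}$$

For converses we use $D(P_y\|P_0)\ge E\ln G-\ln E_0G$, valid for any $P_0$-integrable $G\ge1$. By (5), for $\vartheta\le1$ and any admissible input,
$$E\big[\ln\det(I+K)+\ln G\big]-\ln E_0G\ge\vartheta E\|x\|^2-c|\Lambda|\ \Longrightarrow\ a-\frac{I(x;y)}{|\Lambda|}\ge\vartheta a-c. \tag{6}$$

For achievability we use inputs that are independent across disjoint blocks. The mutual information is then at least the sum over the blocks. Also, if $f=dP/dP_0$, then $E_0\ln(1-p+pf)\le0$ by Jensen's inequality, so
$$D\big((1-p)P_0+pP\,\|\,P_0\big)\le p\,E_P\ln(1+pf). \tag{7}$$

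The matrix $K_w$ is the Gram matrix of the vectors $x_ie_i$ in $L^2(S\,d\xi)$. By Ky Fan's principle [14], its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy
$$\sum_{j>k}\lambda_j=\min_\Pi\sum_{i\in w}|x_i|^2\big(1-\|\Pi e_i\|^2\big), \tag{8}$$
where $\Pi$ ranges over the orthogonal projections of rank $k$.

Below, $U,U_1,U_2,\dots$ are independent unit exponential variables, and $Q(u)=E(U-u)^+$. The function $Q$ is convex and equals $e^{-u}$ for $u\ge0$. We also put $\Phi(u)=(1+u)\ln(1+u)-u$.

### *A. On-off signaling*

Let $t_*$ minimize $\delta$, and set
$$p=\frac a{t_*},\quad b=e^{-B}=\frac p{1+t_*},\quad \kappa_*=\frac{t_*}{1+t_*},\quad t_0=\frac L\ell,\quad t_1=\frac L{\ell-3\ln\ell},$$
$$g(v)=be^{\kappa_*v},\qquad m(t)=E\ln\big(1+g((1+t)U)\big).$$
Note that $m(0)\le Eg(U)=p$. The next lemma puts the calculation of [7] in the dual form that we need. It does not assume that two mass points are optimal.

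*Lemma 1:* We have $t_*=L/(\ell-\ln\ell+o(1))$ and
$$\Delta_0(a)=\frac aL\Big[(\ell-\ln\ell)^2+\ell+O(\ln^2\ell)\Big]. \tag{9}$$
The input equal to $\sqrt{t_*}$ with probability $p$, and to zero otherwise, has mutual information $I_0\ge a-\Delta_0-a^2$. Moreover, there is $\theta\sim\ell^2/L$ with $\theta t_*\le\ell$ such that $\ln(1+t)\ge\theta t$ on $[0,t_0]$ and
$$a\theta-p+m(0)\ge\Delta_0-a^2, \tag{10}$$
$$\ln(1+t)+m(t)\ge\theta t-b\qquad(t\ge0), \tag{11}$$
$$\frac{\ln(1+t)}t+(1+o(1))e^{-L/t}\ge\theta\qquad(\text{uniformly in }t\ge t_0). \tag{12}$$

*Proof:* For $t\ge t_0$, the second term of $\delta$ is $e^{-L/t}(1+O(\ell^2/L))$. On $[t_0,t_1]$, write $L/t=\ell-\ln\ell+u$. Then
$$L\delta(t)=(\ell-\ln\ell)^2+\ell(u+e^{-u})+O(\ln^2\ell).$$
For $t\le t_0$, the first term of $L\delta$ is at least $\ell^2-\ell\ln\ell$. For $t\ge t_1$, the second is at least $\ell^3/2$. Both exceed the value at $u=0$. This proves (9) and the estimate of $t_*$, and gives $B=L+O(\ell)$.

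We next use $\int_0^\infty z^{-1-s}\ln(1+z)\,dz=\pi/(s\sin\pi s)$ for $0<s<1$. Substituting $z=g(v)$ and integrating by parts gives
$$p\ln(1+t_*)+\int_{\mathbb R}e^{-v}\Phi(g(v))\,dv=\Delta_0. \tag{13}$$
The contribution of $v<0$ lies in $[0,a^2]$, because $0\le\Phi(g)\le g^2/2$. For the on-off input, convexity of $\Phi$ gives
$$D(P_y\|P_0)=E\Phi(g(U)-p)\le E\Phi(g(U))-p\ln(1-p).$$
With (5) and (13), this proves the bound on $I_0$.

Put $s=1/(\kappa_*(1+t))$. Extending the integral that defines $m(t)$ to the whole real line gives $M(t)=b^s\pi/\sin\pi s$. For $t\ge t_0$,
$$0\le M(t)-m(t)\le\frac{bs}{1-s}\le b,\qquad \frac{M(t)}t=(1+o(1))e^{-L/t}.$$
Let $J(t)=(\ln(1+t)+M(t))/t$ and $\theta=J(t_*)$. Then $\theta=\delta(t_*)+O(\ell^2/L^2)$, so $\theta t_*=\ell-\ln\ell+1+o(1)$.

At $t_*$, the second terms of $J$ and $\delta$ have the same derivative, namely
$$\frac{M(t_*)}{t_*^2}\Big[\frac{B+\pi\cot(\pi/t_*)}{1+t_*}-1\Big].$$
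Hence $J'(t_*)=0$. In terms of $s$,
$$J=-\frac{\kappa_*s\ln(\kappa_*s)}{1-\kappa_*s}+e^{-Bs}\frac{\kappa_*\pi s}{(1-\kappa_*s)\sin\pi s}.$$
For $t\in[t_0,t_1]$, the first term has second derivative $O(1/s)=O(L/\ell)$. That of the second is $(1+o(1))B^2e^{-Bs}\ge L/2$. Thus $J$ is convex in $s$ there, and $J\ge\theta$. As before, $\ln(1+t)/t>\theta$ for $t\le t_0$ and $M(t)/t>\theta$ for $t\ge t_1$. This proves (11) and (12).

Finally, $E\Phi(g(U))=m(0)+pm(t_*)-p$. Together with (13) and $M(t_*)\ge m(t_*)$, this gives (10). ■

Lemma 1 implies $\ln(1+t)+m(t)\ge(\theta-p)t+m(0)$ for all $t\ge0$. Applying (6) with $G=\prod_i(1+g(|y_i|^2))$ then shows that the memoryless channel has $|\Delta-\Delta_0|\le2a^2$.

### *B. Separating the channel into windows*

The log-determinant is subadditive over blocks, which is the wrong direction for a converse. We replace the logarithm by a function of small slope. The error made in cutting the channel is then small relative to the penalty itself.

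*Lemma 2:* Let $\varphi$ be nondecreasing and $\sigma$-Lipschitz, with $0\le\varphi(\lambda)\le\ln(1+\lambda)$. Let $1\le n<N$ be integers. For every input law there are disjoint nonempty windows $w\subset\Lambda$, each of size at most $N^d$, such that
$$\sum_wE\operatorname{tr}K_w\ge\Big(1-\frac{dn}N\Big)E\|x\|^2,\qquad \ln\det(I+K)\ge\sum_w\operatorname{tr}\varphi(K_w)-2\sigma\omega(n)\|x\|^2.$$

*Proof:* Tile $\mathbb Z^d$ by cubes of side $N$, and discard from each cube its first $n$ layers in every direction. The windows are the nonempty intersections of the remaining cubes with $\Lambda$. A given site is discarded for at most a fraction $dn/N$ of the translates of the tiling. Some translate therefore satisfies the first inequality.

Let $K'$ be the covariance obtained with $S^{[n]}$ in place of $S$. With $v_\xi=(x_ie_i(\xi))_i$, we have $K-K'=\int(S-S^{[n]})v_\xi v_\xi^*\,d\xi$. Its trace norm is at most $\omega(n)\|x\|^2$, and so is the sum of the trace norms of its diagonal blocks.

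The $\ell^1$ distance between the ordered eigenvalues of two Hermitian matrices is at most the trace norm of their difference [14]. Passing between $K$ and $K'$ thus changes each of $\operatorname{tr}\varphi(K)$ and $\sum_w\operatorname{tr}\varphi(K_w)$ by at most $\sigma\omega(n)\|x\|^2$. Finally, $K'$ is block diagonal on the union of the windows. Eigenvalue interlacing gives $\operatorname{tr}\varphi(K')\ge\sum_w\operatorname{tr}\varphi(K'_w)$. ■

An energy detector on each window now gives a first converse.

*Lemma 3:* Let $0<\kappa<1$ and $|w|\le N^d$, and put
$$G_w=1+ae^{-\sqrt L}(1-\kappa)^{|w|}e^{\kappa\|y_w\|^2},\qquad V=\frac{L+\sqrt L+1+N^d\big(\ln\frac1{1-\kappa}-\kappa\big)}\kappa.$$
Then $E_0G_w=1+ae^{-\sqrt L}$, and for any nonzero covariance $K_w$,
$$E[\ln G_w\mid x]\ge\kappa e^{-V/\|K_w\|}\operatorname{tr}K_w. \tag{14}$$
Consequently, for all $t>0$ and $1\le n<N$,
$$\frac{\Delta_\Lambda(a)}a\ge\Big(1-\frac{dn}N-2\omega(n)\Big)\min\Big\{\frac{\ln(1+t)}t,\ \kappa e^{-V/t}\Big\}-e^{-\sqrt L}. \tag{15}$$

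*Proof:* Given $x$, the variable $\|y_w\|^2$ has the law of $\sum_j(1+\lambda_j)U_j$. Write $\operatorname{tr}K_w=(1+u)\lambda_1$. Use $\ln(1+e^v)\ge v^+$, then Jensen's inequality in $U_2,U_3,\dots$, and then the convexity of $Q$:
$$E[\ln G_w\mid x]\ge\kappa\lambda_1Q(V/\lambda_1-u)\ge\kappa\lambda_1(1+u)e^{-V/\lambda_1}.$$
This is (14).

Let $\vartheta$ be the minimum in (15) and take $\varphi(\lambda)=\vartheta\min(\lambda,t)$. If $\|K_w\|\le t$, then $\operatorname{tr}\varphi(K_w)=\vartheta\operatorname{tr}K_w$. Otherwise the right side of (14) is at least $\vartheta\operatorname{tr}K_w$. Lemma 2 and (6), with $G=\prod_wG_w$, give (15). ■

## IV. NON-COHERENT CAPACITY AT LOW SNR

### *A. A formula that does not depend on the spectrum*

Our main result is the following.

*Theorem 1:* Fix $d$ and any spectral density $S$. Uniformly over finite $\Lambda\subset\mathbb Z^d$, as $a\to0$,
$$\Delta_\Lambda(a)=(1+o(1))\,a\,\frac{(\ln\ln\frac1a)^2}{\ln\frac1a}. \tag{16}$$
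If $S$ is Hölder in the mean, there are $c,a_0>0$, depending only on $S$ and $d$, such that for all $\Lambda$ and $a\le a_0$,
$$\Delta_0(a)-a\,e^{-cL/\ell}\le\Delta_\Lambda(a)\le\Delta_0(a)+a^2. \tag{17}$$
In that case $C_\Lambda(a)=a-\Delta_0(a)+o(a/L^k)$ for every $k$.

The accuracy in (17) calls for windows of size $e^{cL/\ell}$, on which the energy detector of Lemma 3 is too weak. We will instead test all subsets of a window, with weights that decrease with their size. Two lemmas are needed. The first shows that $k$ modes are carried by $O(k)$ symbols, and a single mode by a single symbol.

*Lemma 4:* There are $c_0>0$ and $T_0\ge1$, depending only on $S$, with the following property. For every $x$, $w$ and $k\ge1$, there is $A\subset w$ such that
$$|A|\le16T_0k,\qquad c_0\sum_{i\in w\setminus A}|x_i|^2\le\sum_{j>k}\lambda_j(K_w).$$
If $k=1$, then $|A|\le1$.

*Proof:* Since $S$ is a density, $|r(i)|<1$ for $i\ne0$, and $r(i)\to0$ at infinity. Hence $r_*=\sup_{i\ne0}|r(i)|<1$. Put $c_0=\min\{\frac7{16},\frac{1-r_*}2\}$ and choose $T_0\ge1$ with $\int_{S>T_0}S\le\frac14$. Let $\Pi$ attain the minimum in (8), and let
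$$A=\{i\in w:\|\Pi e_i\|^2>1-c_0\}.$$
The energy bound follows from (8).

Put $e_i'=e_i\mathbf 1_{S\le T_0}$. For $i\in A$, we have $\|\Pi e_i'\|\ge\frac34-\frac12=\frac14$. For a unit vector $f\in L^2(S\,d\xi)$, Parseval's identity gives
$$\sum_i|\langle f,e_i'\rangle|^2\le\int_{S\le T_0}|f|^2S^2\le T_0.$$
Summing over an orthonormal basis of the range of $\Pi$ gives $|A|/16\le T_0k$.

If $k=1$ and $i\ne i'$, then $\|\Pi e_i\|^2+\|\Pi e_{i'}\|^2\le1+r_*\le2(1-c_0)$. So $i$ and $i'$ cannot both lie in $A$. ■

The second lemma shows that two or more strong modes leave enough margin to pay for locating $A$.

*Lemma 5:* For all sufficiently small $a$, the following holds. Let $k\ge2$, $\mu_1\ge\dots\ge\mu_k\ge0$ and $\mathcal E=\sum_j\mu_j$. If $c_j\ge\max\{\ln(1+\mu_j),\,0.9\ell\}$ for $1\le j\le k$, then
$$\sum_{j=1}^kc_j+E\Big(\kappa_*\sum_{j=1}^k\mu_jU_j-B-\frac{kt_*}{20}\Big)^+\ge\theta\mathcal E.$$

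*Proof:* Call the expectation $Z$. By concavity,
$$\sum_jc_j\ge\mathcal E\,\frac{\ln(1+\mu_1)}{\mu_1}. \tag{18}$$
We may assume $\sum_jc_j<\theta\mathcal E$. Then $\mu_1>t_0$ by (18). Since $\theta t_*\le\ell$, we also have $\mathcal E>0.9kt_*$, so $kt_*/20\le0.06\kappa_*\mathcal E$.

Put $u=B/(\kappa_*\mu_1)=L/\mu_1+o(1)$. Apply Jensen's inequality in $U_2,\dots,U_k$, and bound $Q$ by its tangent at $u-s$. For $0\le s\le u$, this gives
$$Z\ge\kappa_*\mu_1Q\Big(u+1-\frac{0.94\,\mathcal E}{\mu_1}\Big)\ge\kappa_*e^{s-u}\big(0.94\,\mathcal E-s\mu_1\big).$$

If $\mu_1\ge t_1$, take $s=0$. Then $Z\ge\mathcal E\ell^3/(2L)\ge\theta\mathcal E$.

If $\mu_1<t_1$, then $\mathcal E>1.8t_*>1.75\mu_1$, because $t_1\sim t_*$. Take $s=\frac12$. Since $e^{1/2}(0.94-\frac27)>1.07$, we obtain $Z\ge1.05\,e^{-L/\mu_1}\mathcal E$. Adding (18) and using (12) completes the proof. ■

*Proof of Theorem 1:* The i.i.d. on-off input gives $\Delta_\Lambda\le\Delta_0+a^2$ for every $S$. For the converse, set
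$$\gamma=\frac{t_*}{320T_0},\qquad n=\lfloor e^{\gamma/(4d)}\rfloor,\qquad N=n^2,\qquad W=N^d\le e^{\gamma/2}.$$
Put $\beta=1+1/c_0$ and $\varphi(\lambda)=\min\{\ln(1+\lambda),\beta\theta\lambda\}$, which is $\beta\theta$-Lipschitz. On each window of Lemma 2, define
$$G_w=1+b\sum_{\emptyset\ne A\subset w}e^{-\gamma(|A|-1)}\,e^{\kappa_*\|y_A\|^2}.$$
Since $E_0e^{\kappa_*|y_i|^2}=1+t_*$,
$$\ln E_0G_w\le be^\gamma\Big[\big(1+e^{-\gamma}(1+t_*)\big)^{|w|}-1\Big]\le|w|\Big(p+\frac{4a}{n^2}\Big). \tag{19}$$
We claim that, for every $x$,
$$\operatorname{tr}\varphi(K_w)+E[\ln G_w\mid x]\ge(\theta-2Wp)\operatorname{tr}K_w+|w|\big(m(0)-Wp^2\big). \tag{20}$$
Let $k$ be the number of eigenvalues of $K_w$ with $\ln(1+\lambda)<\beta\theta\lambda$. These are the $k$ largest eigenvalues, and each exceeds $L^{0.9}$.

Suppose first that $k=0$. Then $\operatorname{tr}\varphi(K_w)\ge\theta\operatorname{tr}K_w$. The function $\ln G_w$ is convex in $y$, and the signal has mean zero and is independent of the noise. Hence
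$$E[\ln G_w\mid x]\ge E_0\ln G_w\ge E_0\ln\Big(1+\sum_{i\in w}g(|y_i|^2)\Big)\ge|w|m(0)-|w|^2p^2.$$
The last step iterates $\ln(1+u+v)\ge\ln(1+u)+\ln(1+v)-uv$. This gives (20).

Now let $k\ge1$. Take $A$ from Lemma 4 and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K_A$, padded with zeros. By interlacing, $\mu_j\le\lambda_j$. Lemma 4 then gives
$$\operatorname{tr}K_w\le\sum_{j\le k}\mu_j+\beta\sum_{j>k}\lambda_j,\qquad \operatorname{tr}\varphi(K_w)=\sum_{j\le k}\ln(1+\lambda_j)+\beta\theta\sum_{j>k}\lambda_j.$$
Also $b+|w|m(0)\le2Wp$ and $\operatorname{tr}K_w\ge1$. It therefore suffices to prove
$$\sum_{j\le k}\ln(1+\lambda_j)+E[\ln G_w\mid x]\ge\theta\sum_{j\le k}\mu_j-b. \tag{21}$$
This is trivial if $A$ is empty. Otherwise, keep only the term $A$ in the sum defining $G_w$.

- If $k=1$, then $A$ is a single site, and (21) follows from (11).
- If $k\ge2$, then $\gamma|A|\le kt_*/20$, and $\|y_A\|^2$ stochastically dominates $\sum_{j\le k}\mu_jU_j$. Lemma 5 with $c_j=\ln(1+\lambda_j)$ gives (21).

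Thus (20) holds. Sum (19) and (20) over the windows, and apply Lemma 2 and (6). Since $p\ge m(0)$ and $\sum_w|w|\le|\Lambda|$,
$$\Delta_\Lambda\ge a\theta\Big(1-\frac dn-2\beta\omega(n)\Big)-p+m(0)-3Wa^2-\frac{4a}{n^2}.$$
Here $\ln n\asymp L/\ell$, so the last two terms are $O(a\theta/n)$. By (10),
$$\Delta_\Lambda\ge\Delta_0-O\big(a\theta\,(\omega(n)+1/n)\big).$$
Since $\omega(n)\to0$, (16) follows from (9). Under (4), $\omega(n)=O(n^{-\alpha})$, which gives (17). ■

### *B. Energy efficiency and the gain from memory*

Theorem 1 translates directly into statements about energy and bandwidth.

*Corollary 1:* Fix any spectral density.

1) For $d=1$, the energy per nat relative to the noise level is $a/C(a)=1+(1+o(1))\ell^2/L$.
2) For $d=2$, let a fixed total SNR $P$ be shared by $F$ subcarriers. As $F\to\infty$, the capacity per time slot is $P\big[1-(1+o(1))(\ln\ln F)^2/\ln F\big]$.

One may ask whether the error in (17) is really $O(a^2)$, as it is without memory. It is not.

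*Theorem 2:* Let $d=1$ and $r(n)\ne0$ for some $n\ge1$. For every $\eta>|r(n)|$ and all sufficiently small $a$,
$$\Delta(a)\le\Delta_0(a)-a^{1+\eta}.$$

*Proof:* Write $r=|r(n)|$ and choose $r<\eta_1<\eta_2<\min(\eta,1)$. Put $p_2=a^{1+\eta_2}$, so that $p^2\ll p_2\ll p$. Partition time into pairs at lag $n$, with independent inputs on different pairs. Give each symbol the on-off law of Lemma 1, but let both symbols of a pair be on with probability $p_2$. The mutual information of a pair is
$$2I_0+I(y_1;y_2\mid x)-I(y_1;y_2),\qquad I(y_1;y_2\mid x)=-p_2\ln(1-\kappa_*^2r^2).$$
It suffices to show that $I(y_1;y_2)=o(p_2)$.

Let $f_0,f_1$ be the off and on output densities, let $f=(1-p)f_0+pf_1$, and let $f_{11}$ be the joint density when both symbols are on. Products below are tensor products. The joint output density is $(1+u)ff$, where
$$u\,ff=(p_2-p^2)(f_0f_0-f_1f_0-f_0f_1)+p_2f_{11}-p^2f_1f_1,$$
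and $I(y_1;y_2)=\int\Phi(u)\,ff$.

On $\{u<0\}$, we have $|u|\le v_1+v_2$, where
$$v_1=\frac{p_2(f_1f_0+f_0f_1)}{ff}\le\frac{2p_2}p,\qquad v_2=\frac{p^2f_1f_1}{ff}\le1.$$
Since $\Phi(u)\le u^2$, this region contributes at most $8p_2^2/p+2p^2=o(p_2)$.

On $\{u>0\}$, we have $u\,ff\le p_2(f_0f_0+f_{11})$, and hence $u\le4p_2e^{\|y\|^2}$. Under both $f_0f_0$ and $f_{11}$, the variable $\|y\|^2$ is stochastically dominated by $v=(1+t_*(1+r))(U_1+U_2)$. Since $\Phi(u)\le u\ln(1+u)$, this region contributes at most
$$2p_2E\ln(1+4p_2e^v)\le2p_2\Big[4a^{\eta_2-\eta_1}+E\big(v-(1+\eta_1)L\big)^+\Big].$$
The last expectation is $L^{1-(1+\eta_1)/(1+r)+o(1)}$, which tends to zero. ■

Correlated Gauss–Markov and Clarke processes have arbitrarily small nonzero correlations. For them, the capacity gain over the memoryless channel is eventually larger than every $a^{1+\epsilon}$ and smaller than every $a/L^k$.

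### *C. Upper and lower bounds for slow fading*

We now let the coherence time $T$ grow as the SNR decreases. Take $d=1$ and $S(\xi)=TS_0(T\xi)$, where $S_0$ is a fixed square-integrable probability density supported in $[-\frac12,\frac12]$.

*Theorem 3:* Fix $\nu\ge1$. For all sufficiently small $a$ and all $1\le T\le L^\nu$,
$$\Delta(a)\asymp\frac{a\,\ell^2}{\sqrt{L(L+T)}}, \tag{22}$$
with constants depending only on $S_0$ and $\nu$. If $T=o(L)$, then $\Delta(a)\sim a\ell^2/L$.

*Proof:* Translation is continuous in $L^1$, and the Fejér kernel of order $n$ has mass $O(T/(n\eta))$ outside $[-\eta/T,\eta/T]$. Hence, given $\epsilon>0$, we can choose $n<N=O_\epsilon(T)$ with $n/N+2\omega(n)\le\epsilon$.

If $T=o(L)$, apply (15) with $\kappa=1-\epsilon$ and $t=V/((1-\epsilon)\ell)$. Then $V\sim L/\kappa$, and $\Delta/a\ge((1-\epsilon)^3-o(1))\ell^2/L$. On-off signaling gives the matching upper bound.

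For general $T$, take $\epsilon=\frac12$, $\kappa=\frac12\sqrt{L/(L+T)}$ and $t=2V/\ell$. Then $V\asymp\sqrt{L(L+T)}$ and $\kappa e^{-V/t}=1/(2\sqrt{L+T})$. Thus (15) gives the lower bound in (22).

On-off signaling gives the upper bound for $T\le L$, so let $T\ge L$. Use blocks of length $N=\lceil T\ell\rceil$ and put
$$t=\frac{\sqrt{L/T}}{8\|S_0\|_2\,\ell},\qquad p'=\frac at\le e^{-L/2}.$$
A block is active with probability $p'$ and is silent otherwise. An active block carries i.i.d. equiprobable symbols $\pm\sqrt t$, with total energy $\mathcal E=Nt\asymp\sqrt{LT}$. We bound the two losses in (5).

On the support of $S$, we have $|2\pi i\xi|\le\pi\ell$ for $0\le i<N$. With $k=\lceil(24+\nu)\ell\rceil$, Taylor's formula approximates each $e_i$ by a polynomial in $\xi$ of degree less than $k$, with error at most $(\pi\ell)^k/k!\le e^{-k}$. By (8), an active block has
$$\ln\det(I+K)\le k\ln(1+\mathcal E)+\mathcal Ee^{-2k}=O(\ell^2).$$

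Given $h$, the likelihood ratio $f$ of an active block satisfies
$$E_0f^2=\prod_i\cosh(2t|h_i|^2)\le e^{2t^2\|h\|_4^4}.$$
Convexity of divergence, (7) and Jensen's inequality give
$$D(P_y\|P_0)\le p'\Big[\ln2+E\big(2t^2\|h\|_4^4-L/2\big)^+\Big]. \tag{23}$$
Let $R$ be the covariance of $h$ on the block. By Young's inequality,
$$\|R^{1/2}\|_{2\to4}^4=\|R\|_{4/3\to4}^2\le\sum_i|r(i)|^2=T\|S_0\|_2^2.$$
A $\sigma$-Lipschitz function of a standard complex Gaussian vector exceeds its mean by more than $\sigma\sqrt s$ with probability at most $e^{-s}$ [15]. Since $E\|h\|_4^4=2N$, the variable $2t^2\|h\|_4^4$ is stochastically dominated by
$$2t^2\big(16N+8T\|S_0\|_2^2U^2\big)\le\frac L4\Big(1+\frac{U^2}{\ell^2}\Big).$$
The expectation in (23) is thus at most $(\ell+1)/(2\ell^2)$. The loss per block is $O(p'\ell^2)$ and the mean energy is $p'\mathcal E=aN$, which proves (22). ■

In this range, the penalty is asymptotically that of the memoryless channel if $T/\ln\frac1a\to0$. It is of smaller order if $T/\ln\frac1a\to\infty$.

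### *D. Multipath channels*

Finally, consider
$$y_i=\sum_{k=0}^q\sigma_kh_i^{(k)}x_{i-k}+z_i,\qquad \sigma_k\ge0,\quad \sigma_0>0,\quad \sum_k\sigma_k^2=1. \tag{24}$$
The taps $h^{(k)}$ are independent processes as in Section II, with densities $S_k$. Capacity is defined with $n$ inputs and $n+q$ outputs, so again $\operatorname{tr}K_x=\|x\|^2$. Let
$$\chi=\inf_x\frac{\operatorname{rank}(K_x)\,\|K_x\|}{\operatorname{tr}K_x},$$
where $x$ ranges over the nonzero finitely supported inputs. Thus $\chi$ is the infimum of the peak-to-average ratio of the nonzero received eigenvalues, and $1\le\chi\le q+1$.

*Theorem 4:* For the channel (24) with arbitrary tap densities,
$$1-o(1)\le\frac{\Delta(a)}{a\ell^2/L}\le\chi+o(1). \tag{25}$$
If every $S_k$ is bounded and $\int\ln S_k>-\infty$, then $\Delta(a)\sim\chi\,a\ell^2/L$.

*Proof:* The covariance $K$ is a sum over taps of matrices of the form used in Lemma 2. That lemma, and hence (15), therefore holds with the largest $\omega(n)$ among the taps. Fix large $n$ and $N/n$, and take
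$$\kappa=1-\epsilon,\qquad t=\frac V{(1-\epsilon)\ell}\sim\frac L{(1-\epsilon)^2\ell}. \tag{26}$$
Letting $a\to0$, and then $\epsilon\to0$ and $n,N/n\to\infty$, gives the lower bound in (25).

For the upper bound, fix a burst $x$ with $\operatorname{rank}K_x=\rho$, and scale it so that $\|K_x\|=\tau=(1-\epsilon)L/\ell$. Send it in blocks of fixed length that end in $q$ zeros, with the probability $p'\le a$ that meets the power constraint. Its log-likelihood ratio is at most the output energy in the range of $K_x$. By (5) and (7), the loss per active block is at most
$$\rho\ln(1+\tau)+\ln2+E\big((1+\tau)(U_1+\dots+U_\rho)-L\big)^+=(1+o(1))\rho\ell.$$
Dividing by $\operatorname{tr}K_x$ and optimizing over $x$ and $\epsilon$ proves (25).

Now assume the additional hypotheses. By the Kolmogorov–Szegő formula [16], each tap has one-step prediction error at least $v_0=\min_k\exp\int\ln S_k>0$. Conditioning each output on all earlier taps and noises gives
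$$\ln\det(I+K)\ge\sum_i\ln(1+v_0K_{ii}).$$
Partition time into intervals $w$ of length $N$, completing the end intervals with pure-noise outputs. Let $H_w$ be the part of this sum over $w$.

For $w=\{1,\dots,N\}$, define the taper
$$\psi_i=\min\big\{1,\ N^{-1/2}\operatorname{dist}\big(i,\mathbb Z\setminus(q,N-q]\big)\big\},$$
and translate it to the other intervals. Put $u=\psi x$, so that $\|u\|^2\le\operatorname{tr}K_w$. For large $N$, some translate of the partition has $\sum_wE\|u\|^2\ge(1-\epsilon)E\|x\|^2$.

Take $G_w$ from Lemma 3 with the parameters (26). By (6), it suffices to prove, for suitable fixed $N$ and all small $a$, that
$$H_w+E[\ln G_w\mid x]\ge(1-3\epsilon)\,\chi\,\frac\ell t\,\|u\|^2. \tag{27}$$
If $\|K_w\|>t$, this follows from (14), since $\kappa L^{\epsilon-1}\gg\ell/t$.

Otherwise $|x_i|^2\le t/\sigma_0^2$ on $w$. Fix $0<\eta\le\epsilon/(2\chi)$ and split $u=u'+u''$, where $u''$ consists of the entries with $|u_i|^2<\eta t$. At time $i$, the noiseless output of $u'$ is $\psi_i$ times that of $x$, plus
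$$\sum_k\sigma_kh_i^{(k)}\big[(\psi_{i-k}-\psi_i)x_{i-k}-u''_{i-k}\big].$$
Each bracket has modulus at most $\zeta\sqrt t$, where $\zeta=q/(\sigma_0\sqrt N)+\sqrt\eta$. This error vector therefore has covariance norm at most $\zeta^2t\max_k\|S_k\|_\infty$. For large $N$ and small $\eta$, the triangle inequality gives $\|K_{u'}\|\le(1+\epsilon)t$.

By the definition of $\chi$, the matrix $K_{u'}$ has at least $\chi\|u'\|^2/((1+\epsilon)t)$ nonzero diagonal entries. They lie in $w$, and at each of them $K_{ii}\ge\eta t\min_{\sigma_k>0}\sigma_k^2$. Hence
$$H_w\ge(1-2\epsilon)\chi\frac\ell t\|u'\|^2.$$
Also $K_{ii}\ge\sigma_0^2|u_i''|^2$, so concavity gives
$$H_w\ge\frac{\ln(1+v_0\sigma_0^2\eta t)}{\eta t}\|u''\|^2\ge\frac\chi\epsilon\,\frac\ell t\,\|u''\|^2.$$
Adding $\epsilon$ times the second bound to the first and dividing by $1+\epsilon$ proves (27). ■

## V. EXAMPLES AND DISCUSSION

If the nonzero taps have equal powers, a single pulse shows that $\chi=1$. Then (25) gives $\Delta(a)\sim a\ell^2/L$ for arbitrary tap densities. Long constant bursts show that $\chi=1$ also when all taps are memoryless.

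Delay spread and memory together can increase the penalty. Take two taps with $s=\sigma_1^2/\sigma_0^2\in(0,1)$. Let the second be memoryless, and let the first be Gauss–Markov with $|r(1)|=r>0$. Normalize $\|K_x\|=1$. Since the prediction errors are positive, the rank of $K_x$ is the size of $A=\{i:K_{ii}>0\}$.

If $K_{ii}\ge(1+s)/2$, then $\sigma_0^2|x_i|^2\ge(1-s)/2$, so $i+1\in A$. If the same holds at $i+1$, then $|K_{i+1,i}|\ge r(1-s)/2$. Since $I-K_x$ is positive semidefinite, it follows that at least half of the sites of $A$ have $1-K_{ii}\ge r(1-s)/2$. Therefore
$$\chi\ge\big(1-r(1-s)/4\big)^{-1}>1.$$

The assumption of a spectral density cannot simply be dropped. For a purely singular spectrum, Szegő's theorem [16] gives $\ln\det(I+aR)=o(n)$ over $n$ symbols. The i.i.d. input $\pm\sqrt a$ then achieves $\Delta(a)\le4a^2$, by the bound on $E_0f^2$ in Section IV-C. We do not treat spectra with both a singular and an absolutely continuous part.

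Our results are asymptotic, and the convergence is slow. Theorem 3 indicates where they apply: the memoryless formula takes over when $\ln\frac1a$ is large compared with the coherence time. For slowly fading channels, this requires an extremely low SNR.

## VI. CONCLUSION

Under an average power constraint, every stationary flat Rayleigh channel with a spectral density has the same leading non-coherence penalty at low SNR. If the density is Hölder in the mean, i.i.d. on-off signaling with a decoder that ignores the memory is optimal to all logarithmic orders. For the band-limited family considered, memory changes the order of the penalty once the coherence time outgrows $\ln\frac1a$. For independent paths with bounded, log-integrable spectra, the channel enters the leading term only through $\chi$. The exact constant for unequal band-limited paths remains open.
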